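# Capacity-Achieving Inputs of the Additive Uniform Noise Channel Beyond Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which cost functions make the best input to a uniform noise channel discrete? For a differentiable cost, we show that atoms can occur only at whole multiples of the noise width from an endpoint of the input range. If this range is a half-line or a whole number of noise widths, and the cost constraint is active, the optimal input is discrete exactly when the cost lies on or above its chords between these points. For other bounded ranges, the same condition characterizes discreteness at all budgets simultaneously. For convex costs, we give the capacity and the optimal input explicitly in terms of one Lagrange multiplier, with or without a peak constraint. Under a peak constraint, we also bound the input density sharply by the curvature of a $C^2$ cost, and prove that analytic costs lead to supports with finitely many components.

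## I. Introduction

Smith [1] showed that a peak amplitude constraint makes the optimal input of the Gaussian channel discrete. Similar results hold for broad classes of analytic noise densities [2], [3]. Uniform noise lies outside these classes, and its peak-constrained problem was solved by Oettli [4].

Stapmanns, Dias, Eilers and Pfister [5] added an average cost $x^\alpha$ and found a transition. Under an active constraint, the optimal input is discrete for $\alpha\le1$ and has full support for $\alpha>1$. The extended version [6] computes the input and the capacity for increasing costs that are strictly concave or linear. For strictly convex costs it determines the support, but neither the distribution nor the capacity. Zhang [7] recently solved the case of a quadratic cost on the whole line, using the fact that the periodized output density is constant.

Here we treat general costs, with or without a peak constraint. We show that discreteness is governed by a chord condition, which is weaker than concavity. We solve the convex case, extending Zhang's formula to all convex costs and to restricted inputs. In particular, the full-support phase of [5] turns out to be a mixture of atoms and a density. For costs that are neither convex nor concave, we prove a sharp curvature bound and an analogue of Smith's finiteness theorem.

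## II. Problem statement

We measure amplitudes in units of the noise width, so that
$$Y=X+N,\qquad N\sim\mathrm{Uniform}(0,1),$$
with $N$ independent of $X$. The input takes values in $J$, which is $[0,r]$, $[0,\infty)$ or $\mathbb R$. After rescaling and shifting the output, the model of [5] is the case $J=[0,r]$, with the same parameter $r$.

Throughout, the cost $c$ is continuous on $J$ with $\min c=0$. If $J$ is unbounded, we also assume $c(x)/\log|x|\to\infty$ as $|x|\to\infty$. For a budget $\bar c>0$, the capacity $C(\bar c)$ is the supremum of the mutual information $I(P)$ over input distributions $P$ on $J$ with expected cost $\langle c\rangle_P\le\bar c$. An input is *discrete* if it is concentrated on a countable set.

If $P$ has distribution function $F$, its output density $q$ satisfies
$$q(y)=F(y)-F(y-1)\in[0,1],\qquad F(x)=\sum_{k\ge0}q(x-k).\tag{1}$$
In particular $\sum_{k\in\mathbb Z}q(y+k)=1$, which is the identity used in [7]. With $\eta(u)=-u\log u$, we have
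$$I(P)=\int\eta(q)\,dy=\langle i(\cdot\,;P)\rangle_P,\qquad i(x;P):=-\int_x^{x+1}\log q(y)\,dy.$$

Define
$$S_0:=J\cap(\partial J+\mathbb Z).$$
This set is finite for $J=[0,r]$, equals $\{0,1,2,\dots\}$ for the half-line, and is empty for $J=\mathbb R$. A *grid* is a set $\Gamma=J\cap(T+\mathbb Z)$ containing $S_0$, with $T$ finite and nonempty. We write $c_\Gamma$ for the piecewise linear interpolant of $c$ on $\Gamma$, and $c_0:=c_{S_0}$ when $J\ne\mathbb R$.

For $J=[0,r]$, the maximizer $P^0$ of $I$ without a cost constraint has support exactly $S_0$ ([4]; see [5, Main Theorem, Case I] for the masses). We put $\bar c^*:=\langle c\rangle_{P^0}$ in this case, and $\bar c^*:=\infty$ for unbounded $J$. The cost constraint is *active* if $\bar c<\bar c^*$.

Finally, we call a function *tame* if it is definable, with parameters, in the structure $\mathbb R_{\mathrm{an},\exp}$. We need only the following facts [8].

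- Functions analytic on a neighborhood of a compact interval are tame on that interval, and the powers $x^\alpha$ are tame on $(0,\infty)$.
- Tameness is preserved by arithmetic, composition, $\exp$, $\log$, differentiation, and gluing finitely many pieces.
- If a function is tame on an interval, that interval can be cut at finitely many points into open intervals on which the function is analytic and has constant sign (possibly zero).

## III. Results

We start with Smith's optimality conditions. We include a proof because $q$ can vanish and $J$ can be unbounded. For inputs of finite cost, let $L_\lambda(P):=I(P)-\lambda\langle c\rangle_P$.

**Theorem 1 (Optimality conditions; after Smith [1]).**

(a) *The capacity is attained by a unique input $P^*$. For some $\lambda\ge0$, this input maximizes $L_\lambda$, and $C(\bar c)=\lambda\bar c+L_\lambda(P^*)$. If the constraint is active, then $\lambda>0$ and $\langle c\rangle_{P^*}=\bar c$.*

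(b) *Let $\Gamma$ be $J$ or a grid, and let $\lambda>0$ ($\lambda=0$ is allowed if $J$ is bounded). Among inputs on $\Gamma$, $L_\lambda$ has a unique maximizer $P_\Gamma$, and every maximizing sequence converges weakly to it.*

(c) *An input $P$ on $\Gamma$ of finite cost equals $P_\Gamma$ if and only if, for some constant $\gamma$,*
$$s(x):=\gamma+\lambda c(x)-i(x;P)\ge0\ \text{ on }\Gamma,\qquad s=0\quad P\text{-a.e.}\tag{2}$$
*In that case $\gamma=L_\lambda(P)$, $q>0$ a.e. on $J+[0,1]$, and $s$ vanishes on the support of $P$. Moreover, $i$ is locally absolutely continuous on $J$, with*
$$i'(x;P)=\log q(x)-\log q(x+1)\quad\text{a.e.}\tag{3}$$

*Proof.* Let $g(y)=\frac12(1+|y|)^{-2}$. Then
$$I(P)=\mathbb E[-\log g(Y)]-D(q\|g).\tag{4}$$
By the growth assumption, $I(P)\le\varepsilon\langle c\rangle_P+M_\varepsilon$ for every $\varepsilon>0$. Hence maximizing sequences in (a) and (b) have bounded cost.

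Each set $\{P:\langle c\rangle_P\le M\}$ is weakly compact. On it, the first term of (4) is continuous by uniform integrability, while the relative entropy and the cost are lower semicontinuous. Also, $I$ is strictly concave, since $\eta$ is strictly concave and $q$ determines $P$ by (1). This proves existence, uniqueness and (b).

The function $C$ is finite, concave and nondecreasing. If $\lambda\ge0$ is a supergradient at $\bar c$, every $P$ of finite cost satisfies
$$L_\lambda(P)\le C(\bar c)-\lambda\bar c\le L_\lambda(P^*).$$
Taking $P=P^*$ gives $\lambda(\bar c-\langle c\rangle_{P^*})=0$. If $\lambda=0$, then $P^*$ maximizes $I$, which forces $J$ to be bounded and $\bar c\ge\bar c^*$. This proves (a).

For (c), let $P=P_\Gamma$ and $x\in\Gamma$, and let $q_\varepsilon$ be the output density of $(1-\varepsilon)P+\varepsilon\delta_x$. The quotients $(\eta(q_\varepsilon)-\eta(q))/\varepsilon$ are at least $-\eta(q)$ and increase as $\varepsilon\downarrow0$. By monotone convergence, their integrals tend to $i(x;P)-I(P)$. Optimality therefore gives $s(x)\ge0$ with $\gamma=L_\lambda(P)$. Since $\langle s\rangle_P=0$, (2) follows.

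The intervals $[x,x+1]$, $x\in\Gamma$, contain a locally finite cover of $J+[0,1]$. Thus $\log q$ is locally integrable there, which gives (3) and the remaining properties.

Conversely, (2) and Gibbs' inequality give $I(P')\le\langle i(\cdot\,;P)\rangle_{P'}\le\gamma+\lambda\langle c\rangle_{P'}$ for every $P'$ on $\Gamma$, with equality for $P'=P$. ∎

**Theorem 2 (Main Theorem).** *Let the cost constraint be active, and let $\lambda>0$ be as in Theorem 1(a).*

**I (Discreteness).** *Let $c$ be differentiable in the interior of $J$. Then $P^*$ has no atom outside $S_0$. In particular, it has no atom if $J=\mathbb R$.*

- **Ia.** *If $J=[0,r]$ with $r\in\mathbb N$, or $J=[0,\infty)$, then $P^*$ is discrete if and only if*
$$c\ge c_0\quad\text{on }J.\tag{5}$$
*In that case $P^*(\{k\})\propto e^{-\lambda c(k)}$ for $k\in S_0$.*
- **Ib.** *If $J=[0,r]$ with $r\notin\mathbb N$, then (5) implies that $P^*$ is discrete. If (5) fails, there is $\theta<\bar c^*$ such that $P^*$ is not discrete for any $\bar c\in(\theta,\bar c^*)$. At a given budget, $P^*$ is discrete if and only if $c\ge\ell_\lambda$ on $J$. Here $\ell_\lambda\le c_0$ is the piecewise linear function (10), which depends only on $\lambda$ and the finitely many values of $c$ on $S_0$.*

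**II (Curvature bound).** *Let $U\subset J\setminus S_0$ be an open interval such that the distributional derivative $\mu=c''$ is a signed Radon measure on $(U+\mathbb Z)\cap J$, with positive part $\mu_+$. Suppose that $\nu(E):=\sum_{j\in\mathbb Z}\mu_+((E+j)\cap J)$ is finite for compact $E\subset U$, as is automatic for bounded $J$. Then*
$$P^*(E)\le\frac\lambda4\,\nu(E)\quad\text{for all Borel }E\subset U.\tag{6}$$
*The constant $1/4$ is best possible. In particular, if $J=[0,r]$ and $c\in C^2(0,r)$, then $P^*$ consists of atoms in $S_0$ and a density bounded by $\frac\lambda4\sum_{j:\,x+j\in J}[c''(x+j)]_+$.*

**III (Convex costs).** *Let $c$ be convex, with right derivative $c'$. For $x\in J\setminus S_0$, put*
$$A_\lambda(x)=\sum_{\substack{k\ge0\\x-k\in J}}e^{\lambda\sum_{j=1}^kc'(x-j)},\qquad B_\lambda(x)=\sum_{\substack{k\ge0\\x+k\in J}}e^{-\lambda\sum_{j=0}^kc'(x+j)}.$$
*Then the distribution function of $P^*$ on $J\setminus S_0$ and the capacity are*
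$$F(x)=\frac{A_\lambda(x)}{A_\lambda(x)+B_\lambda(x)},\tag{7}$$
$$C(\bar c)=\min_{\tau>0}\Big\{\tau(\bar c-c(0))+\int_{[0,1]\cap J}\log(A_\tau+B_\tau)\,dx\Big\},\tag{8}$$
*and any minimizer in (8) can serve as $\lambda$. If $J\ne\mathbb R$ and $c(x)=x^\alpha$ with $\alpha\ge1$, every point of $S_0$ is an atom. For $\alpha>1$, the rest of $P^*$ has a continuous, strictly positive density on $J\setminus S_0$.*

**IV (Tame costs).** *Let $J=[0,r]$ and let $c$ be tame. Then $J$ can be cut at finitely many points into open intervals, on each of which $P^*$ has either no mass or a positive analytic density. Hence its support is a finite union of points and closed intervals. This can fail for $c\in C^\infty$.*

### Proof of Case I

The proof rests on the following lemma. It says that an atom outside $S_0$ requires a convex kink at an integer distance from it.

**Lemma 3 (Atoms and kinks).** *Let $\varphi:J\to\mathbb R$ satisfy $i(\cdot\,;P)\le\varphi$, with equality at every atom of $P$. Let $x\in J\setminus S_0$, and suppose that $\varphi$ has finite one-sided derivatives at each point $x+k\in J$. With $\kappa_k=\varphi'_+(x+k)-\varphi'_-(x+k)$,*
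$$P(\{x\})\le\frac14\sum_{k:\,x+k\in J}[\kappa_k]_+.$$

*Proof.* Put $D=\sum_k[\kappa_k]_+$ and $a_k=P(\{x+k\})$. We may assume $D<\infty$ and $a_0>0$. Let $p_k^+$ and $p_k^-$ be the right and left limits of $q$ at $x+k$. By (1),
$$p_k^+-p_k^-=a_k-a_{k-1},\qquad p_k^+\ge a_k,\qquad p_{k+1}^-\ge a_k,\qquad\sum_kp_k^\pm=1.$$

Let $K$ be the maximal set of consecutive integers containing $0$ on which $a_k>0$. It may be infinite. For $k\in K$, the point $x+k$ is interior to $J$, and $\varphi-i$ has a minimum there. Since $i$ is finite, (3) holds, and taking one-sided derivatives gives
$$\log\frac{p_k^+}{p_{k+1}^+}\le\varphi'_+(x+k),\qquad\log\frac{p_k^-}{p_{k+1}^-}\ge\varphi'_-(x+k).$$
These inequalities also force $p_{k+1}^+>0$ and $p_k^->0$. Thus $R_k=p_k^+/p_k^-$ is finite and positive on $K^*=K\cup(K+1)$, and $R_k\le e^{\kappa_k}R_{k+1}$ for $k\in K$. Consequently,
$$p_j^+p_l^-\le e^Dp_j^-p_l^+\qquad(j,l\in K^*,\ j\le0<l).\tag{9}$$

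By telescoping and the maximality of $K$, the sums $\sum_{K^*}p_k^+$ and $\sum_{K^*}p_k^-$ have a common value $M\le1$. Likewise, the partial sums $\sigma^\pm=\sum_{k\in K^*,\,k\le0}p_k^\pm\in(0,M)$ satisfy $\sigma^+-\sigma^-=a_0$. Summing (9) over $j$ and $l$ gives
$$\log\frac{\sigma^+}{M-\sigma^+}-\log\frac{\sigma^-}{M-\sigma^-}\le D.$$
The derivative of $\log(\sigma/(M-\sigma))$ is at least $4/M\ge4$. Hence $4a_0\le D$. ∎

Apply the lemma to $P^*$ with $\varphi=\gamma+\lambda c$. All $\kappa_k$ vanish, so there is no atom outside $S_0$.

For $J\ne\mathbb R$, it follows that $P^*$ is discrete if and only if $P^*=P_{S_0}$. By Theorem 1(c), this is equivalent to $c\ge\ell_\lambda$ on $J$, where
$$\ell_\lambda(x):=\frac{i(x;P_{S_0})-L_\lambda(P_{S_0})}{\lambda}.\tag{10}$$
An input on a grid has an output density that is constant between consecutive points of $T+\mathbb Z$. By (3), its function $i$ is therefore linear between grid points, as observed for $S_0$ in [5]. Together with (2) for $\Gamma=S_0$, this shows that $\ell_\lambda\le c_0$, and that $\ell_\lambda=c_0$ whenever $P_{S_0}$ charges every point of $S_0$. In particular, (5) always implies discreteness.

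In Case Ia, the output density of $P_{S_0}$ equals $m_k:=P_{S_0}(\{k\})$ on $[k,k+1)$. Theorem 1(c) gives $m_k>0$ for all $k\in S_0$. Hence $\ell_\lambda=c_0$ and $-\log m_k=\gamma+\lambda c(k)$.

In Case Ib, suppose that $P^*$ is discrete along a sequence of budgets increasing to $\bar c^*$. Since $C$ is continuous at $\bar c^*$, these inputs form a maximizing sequence for $I$ and converge weakly to $P^0$. They lie on the finite set $S_0$, so they eventually charge all of its points. Then $\ell_\lambda=c_0$, and (5) holds. ∎

### Proof of Case II

We apply Lemma 3 on fine grids. The approximation uses the standard device of unbiased random rounding.

**Lemma 4 (Rounding does not lose information).** *Let $\Gamma$ be a grid and $X\sim P$. Round $X$ at random to one of its two neighbors in $\Gamma$, with conditional mean $X$, and call the resulting law $\tilde P$. Then $I(\tilde P)\ge I(P)$ and $\langle c\rangle_{\tilde P}=\langle c_\Gamma\rangle_P$.*

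*Proof.* The cost identity is immediate. Let $u<v$ be consecutive points of $T+\mathbb Z$. On $[u,v)$, the new distribution function equals
$$F(u)+\int_{(u,v)}\frac{v-x}{v-u}\,dP(x)=\frac1{v-u}\int_u^vF(x)\,dx.$$
These cells are permuted by integer shifts. By (1), $q$ is therefore also replaced by its average on each cell, and Jensen's inequality applies. ∎

Choose grids $\Gamma_m$ with mesh $h_m\to0$, and write $P_m=P_{\Gamma_m}$. For compactly supported $P$, Lemma 4 gives
$$L_\lambda(P_m)\ge I(P)-\lambda\langle c_{\Gamma_m}\rangle_P\longrightarrow L_\lambda(P).$$
Take for $P$ the input $P^*$ conditioned on $[-n,n]$, and let $n\to\infty$. The costs converge, and the output densities converge pointwise. Since $\eta\ge0$ on $[0,1]$, Fatou's lemma yields $\liminf_mL_\lambda(P_m)\ge L_\lambda(P^*)$. By Theorem 1(b), $P_m\to P^*$ weakly.

The function $i(\cdot\,;P_m)$ is linear between grid points. So Lemma 3 applies to $P_m$ with $\varphi=L_\lambda(P_m)+\lambda c_{\Gamma_m}$.

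Let $V$ be an open interval with compact closure in $U$, and let $V_m$ be its closed $h_m$-neighborhood, which lies in $U$ for large $m$. For $x\in\Gamma_m\cap V$, let $\Lambda_x$ be the piecewise linear hat function that equals $1$ at $x$ and $0$ at all other grid points. Integration by parts shows that the slope of $c_{\Gamma_m}$ jumps by $\int\Lambda_x(y-j)\,d\mu(y)$ at each $x+j\in J$. Since $\sum_x\Lambda_x\le1$,
$$P_m(V)\le\frac\lambda4\sum_{x\in\Gamma_m\cap V}\int\Lambda_x\,d\nu\le\frac\lambda4\,\nu(V_m).$$
Weak convergence gives $P^*(V)\le\frac\lambda4\nu(\overline V)$. Exhausting an open interval from the inside proves (6) for open intervals, and hence for open subsets of $U$. Outer regularity of $\nu$ extends it to Borel sets.

For sharpness, take $J=[0,1]$ and $c(x)=x^2$. Case III, whose proof does not use Case II, gives $F(x)=1/(1+e^{-2\lambda x})$ on $(0,1)$. As $x\downarrow0$, the density tends to $\lambda/2=\lambda c''/4$. ∎

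### Proof of Case III

We show that (7) defines an input for which (2) holds with equality on all of $J$. The output will be a Gibbs distribution on each coset of $\mathbb Z$, as it is for the quadratic cost in [7].

*Step A: (7) is a distribution function.* There is $\varepsilon>0$ such that $c'\ge\varepsilon$ near $+\infty$ and $c'\le-\varepsilon$ near $-\infty$, whenever $J$ extends there. Hence both series converge locally uniformly on $J\setminus S_0$, and their sums are right-continuous.

As $x$ increases, each term of $A_\lambda$ is nondecreasing, and terms can only be added. Each term of $B_\lambda$ is nonincreasing, and terms can only be removed. Thus $F$ is nondecreasing. Set $F=0$ to the left of $J$ and $F=1$ to its right, and use right limits on $S_0$.

If $J$ extends to $+\infty$, then $B_\lambda$ stays bounded there and $A_\lambda$ grows at least exponentially. At $-\infty$ the roles are reversed. So $F$ defines an input $P$ on $J$ whose tails decay at least exponentially, and $I(P)<\infty$ by (4).

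*Step B: optimality.* Fix $t\notin\partial J+\mathbb Z$. On $(t+\mathbb Z)\cap(J+[0,1])$, define positive weights, up to a common factor, by
$$w(y+1)=w(y)e^{-\lambda c'(y)}\qquad(y\in J).$$
For $x\in(t+\mathbb Z)\cap J$, we have $A_\lambda(x)=\sum_{y\le x}w(y)/w(x)$ and $B_\lambda(x)=\sum_{y>x}w(y)/w(x)$. By (1), $q(y)=w(y)/\sum_{y'}w(y')$. Therefore
$$q(x)=\frac1{A_\lambda(x)+B_\lambda(x)},\qquad\log\frac{q(x)}{q(x+1)}=\lambda c'(x)\qquad(x\in J\setminus S_0).\tag{11}$$

The weights decay at least geometrically far out. So on each bounded part of $J+[0,1]$ there are constants $M,n$ such that, almost everywhere,
$$0\le-\log q(y)\le M+\lambda\sum_{|j|\le n,\ y+j\in J}|c'(y+j)|.$$
Because $c$ is continuous and convex, $c'$ is integrable on bounded parts of $J$. Hence $i$ is locally absolutely continuous and satisfies (3).

By (11), $i-\lambda c$ equals a constant $\gamma$ on $J$. The cost of $P$ is finite because $\langle i\rangle_P=I(P)<\infty$. Theorem 1(c) now gives $P=P^*$.

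*Step C: capacity.* We have $\gamma=i(0;P)-\lambda c(0)$. If $r<1$, then $q=1$ on $(r,1)$. In every case, (11) therefore gives
$$\max L_\lambda=\gamma=-\lambda c(0)+\int_{[0,1]\cap J}\log(A_\lambda+B_\lambda)\,dx.$$
The same computation holds for any $\tau>0$ in place of $\lambda$. Moreover,
$$C(\bar c)=\tau\bar c+L_\tau(P^*)\le\tau\bar c+\max L_\tau,$$
with equality exactly when $P^*$ maximizes $L_\tau$. This proves (8) and the claim about its minimizers.

*Step D: power costs.* Let $c(x)=x^\alpha$ with $\alpha\ge1$. The derivative $c'$ is finite at the endpoints, so $F(0)>0$, and $F(r-)<1$ if $J=[0,r]$. At an interior integer, $A_\lambda$ gains a positive term. At an interior point of $r+\mathbb Z$, $B_\lambda$ loses one. Thus $F$ jumps at every point of $S_0$.

Between these points, both series can be differentiated termwise, with locally uniform convergence. For $\alpha>1$ we have $A_\lambda'\ge0>B_\lambda'$, so the density
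$$F'=\frac{A_\lambda'B_\lambda-A_\lambda B_\lambda'}{(A_\lambda+B_\lambda)^2}$$
is continuous and positive. ∎

### Proof of Case IV

Equation (3) couples the values of $F$ at points one unit apart. We eliminate these values one at a time, in the manner of decimation for a spin chain.

A *chain of length $d\ge0$* on a bounded open interval $W$ consists of the following data:

- constants $F_0,F_{d+1}$ and nondecreasing, locally Lipschitz functions $F_1,\dots,F_d$, with $p_k:=F_k-F_{k-1}>0$ for $1\le k\le d+1$;
- tame functions $u_1,\dots,u_d$;
- nonnegative $C^1$ functions $s_1,\dots,s_d$ such that
$$s_k'=u_k-\log p_k+\log p_{k+1},\qquad F_k'=0\ \text{ on }\{s_k>0\}.\tag{12}$$

**Lemma 5 (Chains are tame).** *In every chain, all the functions $F_k$ are tame.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. After cutting $W$ at finitely many points, we may assume that each $u_k$ is analytic, with either $u_k'>0$ throughout or $u_k'\le0$ throughout. Each $s_k'$ is then locally Lipschitz, and
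$$s_k''=u_k'-\frac{p_k'}{p_k}+\frac{p_{k+1}'}{p_{k+1}}\quad\text{a.e.}\tag{13}$$

Suppose first that $u_k'\le0$ for all $k$. On $\{s_k=0\}$ we have $s_k'=0$, and hence $s_k''=0$ a.e. Outside this set, $F_k'=0$. Multiplying (13) by $F_k'$ and summing by parts gives
$$\sum_{k=1}^{d+1}\frac{(p_k')^2}{p_k}=\sum_{k=1}^du_k'F_k'\le0\quad\text{a.e.}$$
So all $F_k$ are constant.

Suppose instead that $u_k'>0$ for some $k$. We adapt the gap argument from the proof of Case III in [5]. On $\{s_k>0\}$, equation (13) becomes
$$s_k''=u_k'+\frac{F_{k-1}'}{p_k}+\frac{F_{k+1}'}{p_{k+1}}>0.$$
By convexity, $s_k$ cannot be positive between two of its zeros. Its zero set is thus an interval, possibly empty or a single point. After at most two more cuts, either $s_k>0$ throughout or $s_k\equiv0$.

If $s_k>0$, then $F_k$ is constant. It splits the chain into two shorter chains, and the induction hypothesis applies.

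If $s_k\equiv0$, then $p_{k+1}=p_ke^{-u_k}$. With $\tilde p=F_{k+1}-F_{k-1}$, we obtain
$$p_k=\frac{\tilde p}{1+e^{-u_k}},\qquad p_{k+1}=\frac{\tilde p}{1+e^{u_k}}.$$
Delete the index $k$. Replace $u_{k-1}$ by $u_{k-1}-\log(1+e^{-u_k})$ and $u_{k+1}$ by $u_{k+1}+\log(1+e^{u_k})$, whenever these indices occur. The new functions are tame, and (12) holds for the shorter chain. By induction, every $F_j$ with $j\ne k$ is tame. Hence so is $F_k=F_{k-1}+\tilde p/(1+e^{-u_k})$. ∎

Now let $F$ and $s$ belong to $P^*$. Cut $(0,1)$ at the fractional parts of $r$ and of the finitely many points where $c$ is not analytic. Let $W$ be one of the resulting open intervals, and let $W,W+1,\dots,W+d-1$ be its integer translates inside $J$. For $t\in W$, set
$$F_k(t)=F(t+k-1),\qquad s_k(t)=s(t+k-1),\qquad u_k(t)=\lambda c'(t+k-1).$$
Then $F_0=0$ and $F_{d+1}=1$. The $F_k$ are locally Lipschitz by Case II. By Theorem 1(c), the $s_k$ are locally absolutely continuous, (12) holds a.e., and $p_k>0$ a.e.

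We claim that $p_k>0$ everywhere on $W$. Otherwise, since $\sum_kp_k=1$, there are $t_0\in W$ and $1\le l\le d$ such that exactly one of $p_l(t_0)$ and $p_{l+1}(t_0)$ vanishes. By (12), $s_l$ is strictly monotone near $t_0$. As $s_l\ge0$, this forces $s_l(t_0)>0$, so $F_l$ is constant near $t_0$. There, $p_l$ is nonincreasing and $p_{l+1}$ is nondecreasing. The one that vanishes at $t_0$ then vanishes on an interval, contradicting positivity a.e.

Thus the $s_k$ are $C^1$, and we have a chain. Applying Lemma 5 to each of the finitely many intervals $W$ shows that $F$ is tame on $J$. The finite decomposition property, applied to $F$ and $F'$, gives the required partition.

Finally, take $J=[0,1]$ and a smooth convex cost for which $\{c''>0\}=\bigcup_{n\ge1}(4^{-n},2\cdot4^{-n})$. By (7), $F=1/(1+e^{-\lambda c'})$ on $(0,1)$, so the support has infinitely many components. ∎

**Remark 6 (Discreteness can return).** The dependence on the budget in Case Ib does occur. Let $r=3/2$ and
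$$c(x)=1+(4x-1)\,[1-x]_+^2.$$
The input $P^0$ has masses $\frac13,\frac16,\frac16,\frac13$, so $\bar c^*=17/24$. Since $c(1/2)>c(1)$ and $c'(1)=0$, condition (5) fails just to the left of $1$. Hence $P^*$ is not discrete for budgets slightly below $17/24$.

On the other hand, $P=\frac12\delta_0+\frac14\delta_1+\frac14\delta_{3/2}$ has
$$i(x;P)=\log2+\tfrac12(\log2)\min(2x,1).$$
We have $c(x)\ge\min(2x,1)$, with equality at the three atoms. By (2), $P$ is optimal for $\bar c=1/2$. As the budget decreases, the optimal input therefore loses discreteness and later regains it.

**Remark 7 (Two earlier statements).** For $c(x)=x$, Cases I and III show that the support is $S_0$ at every budget. The thresholds at which atoms disappear in Case IIb of [5] therefore require $\alpha<1$.

Also, Theorem 11, Case III, in the arXiv version of [6] states that, under an active constraint, any interval on which $c$ is strictly convex lies in the support. This needs an additional hypothesis. For $r=1$, the increasing cost $x+\frac14\sin^2(\pi x)$ is strictly convex on $(0,1/4)$, yet it satisfies (5), so its optimal input is binary. The full-support conclusion for costs that are strictly convex everywhere is unaffected.

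## IV. Discussion

The authors of [5] noticed that their discrete solutions never leave $S_0$. Case I shows that this holds for the atoms of the optimal input under every differentiable cost. Case II quantifies the mass outside $S_0$: it is bounded by the positive curvature of the cost at integer distances. The bound is analogous to the Lewy–Stampacchia inequality for obstacle problems [9].

They also asked whether discreteness depends on the hardness of the peak constraint, and suggested replacing it by a cost $x^\alpha+x^\beta$. On $[0,\infty)$, with $\alpha,\beta>0$, Case Ia settles this: at every budget, the optimal input is discrete if and only if $\max(\alpha,\beta)\le1$. In that range the cost is concave. Outside it, the cost is strictly convex for large $x$ and violates (5).

For general nonconvex costs, Case IV gives finitely many components but does not locate their endpoints, and we have proved it only for bounded $J$. The vector problem with an $L_1$ constraint proposed in [5] is not addressed here.
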